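# An accelerated first–order algorithm for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear complementarity problems with a sufficient matrix $M$ need not be monotone, and they are usually solved by interior–point algorithms whose iteration bounds grow with the dimension. An algorithm is introduced that accesses $M$ only through products with $M$ and $M^\top$. Suppose that $M\in P_*(\kappa)$ with $\kappa$ given, that $\|M\|\le1$, and that a solution lies within distance $R$ of the initial point. Then a natural residual $\varepsilon\le R$ is reached with $O((1+\kappa)^2\ln(2+\kappa)\,R/\varepsilon)$ products, in any dimension. In sufficiently large dimension and for small $\varepsilon/R$, every deterministic algorithm is shown to need $\Omega(\sqrt{1+\kappa}\,R/\varepsilon)$ products. For each fixed $\kappa$ the complexity is therefore $\Theta(R/\varepsilon)$, as in the monotone case. The upper bound extends to affine variational inequalities over products of closed convex sets, provided that a convex subproblem on each factor is solved exactly. For suitable $\kappa$, algorithms confined to the Krylov spaces of $M$ cannot attain this rate.

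**Keywords** Complementarity problems · Sufficient matrices · Merit functions · First–order algorithms · Complexity

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The Linear Complementarity Problem (LCP) asks for a vector $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0. \tag{1}$$

It is the case $X_i=\mathbb R_+$ of the Affine Variational Inequality

$$\text{find } x\in X=X_1\times\dots\times X_l \text{ such that } F(x)^\top(x'-x)\ge0\ \text{ for all } x'\in X, \tag{2}$$

where the sets $X_i$ are nonempty, closed and convex. Vectors are partitioned into blocks in the same way as $X$. Accuracy is measured by the natural residual

$$\operatorname{res}(x)=\|x-P_X(x-F(x))\|,$$

which equals $\|\min\{x,F(x)\}\|$ for the LCP.

We write $M\in P_*(\kappa)$, with $\kappa\ge0$, if

$$u^\top Mu+4\kappa\sum_{i=1}^l\big(u_i^\top(Mu)_i\big)_+\ge0\qquad\text{for all }u\in\mathbb R^n. \tag{3}$$

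This class was introduced in [10] for scalar blocks; see [13] for the block version. The value $\kappa=0$ gives the monotone problems. For scalar blocks, the union over $\kappa$ is the class of sufficient matrices [5, 19], which contains all P–matrices.

Interior–point algorithms solve a $P_*(\kappa)$ LCP with $O((1+\kappa)\sqrt n\ln(1/\varepsilon))$ Newton systems from a well–centered point [10]. Recent advances [7, 14] also rely on Newton systems. Gradient methods for merit functions avoid these systems. Andreani, Júdice, Martínez and Patrício [2, 3] use projected–gradient steps for the natural merit function, whose stationary points solve feasible LCPs with a positive semi–definite matrix or a P–matrix. They found these steps to be slow, and they proposed the treatment of nonmonotone problems by such techniques as a topic for research. A linear rate governed by error–bound constants has since been obtained for another projected–gradient scheme [20].

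For monotone problems with $\|M\|\le1$, anchored extragradient methods reach residual $\varepsilon$ in $O(R/\varepsilon)$ steps, where $R$ is the initial distance to a solution [4, 21]. This order is optimal [16]. Extensions to nonmonotone problems assume comonotonicity or a weak Minty condition [4, 6], and (3) implies neither with a uniform constant. For example, let $C$ be the cyclic shift of order three. The P–matrices $t(I+3C)$, $t>0$, all satisfy (3) with the same $\kappa$. Yet $u^\top Mu=-\|Mu\|^2/(14t)$ whenever the entries of $u$ add up to zero. A gradient–dominance inequality for a merit function would not suffice either, since such an inequality alone does not allow acceleration [22].

In this paper we show that the optimal monotone rate holds in every class $P_*(\kappa)$. Let $\chi=1+4\kappa$ and $\|M\|\le1$.

* If $\kappa$ is given and a solution lies within distance $R$ of the initial point, then $O(\chi^2\ln(2\chi)R/\varepsilon)$ products with $M$ and $M^\top$ yield residual $\varepsilon\le R$ (Theorem 2). For the LCP, each product is accompanied by $O(n)$ further operations. For general sets, it is accompanied by one convex subproblem for each $X_i$, assumed to be solved exactly.
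* For $\varepsilon<R/2000$ and large $n$, every deterministic algorithm for the LCP needs $\Omega(\sqrt\chi\,R/\varepsilon)$ such products (Theorem 3).
* For every $a\ge1$ there is a $\kappa$ for which algorithms confined to the Krylov spaces of $M$ need $\Omega((R/\varepsilon)^a)$ steps (Theorem 4).

We know of no published first–order bound of order $1/\varepsilon$, independent of $n$, that covers these classes.

The algorithm takes momentum steps on the squared distance to an interior–point target. This function is not convex. However, until the merit function has dropped by a fixed fraction, it is almost convex between each iterate and one particular point, which is used only in the analysis. The target is then renewed. Targets in the space of the square roots $\sqrt{x_iw_i}$ come from [9]. Acceleration under convexity towards a single point is studied in [8], and restarted momentum for nonconvex functions in [12].

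Section 2 describes the algorithm and Section 3 establishes its complexity. The lower bounds are proved in Section 4, and some conclusions close the paper.

**Notation**

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $P_X$ for the projection on $X$, and $e$ for a vector of ones. We put $t_+=\max\{t,0\}$ and $\chi=1+4\kappa$. When two points are compared, $\Delta$ denotes the difference of the corresponding quantities. Constants in $O(\cdot)$ are absolute, and arithmetic is exact. In Sections 2 and 3 we assume that $M\in P_*(\kappa)$ and $\|M\|\le1$. The latter is achieved by scaling $M$ and $q$.

## 2 Accelerated target–following algorithm

Fix $\mu\in\,]0,1]$ and a regularized map

$$\tilde F(x)=(M+\mu I)x+\tilde q,$$

where $\tilde q$ is arbitrary. For $z=(x,w)\in\mathbb R^{2n}$ let

$$r(z)=w-\tilde F(x),\qquad p_i(x_i,w_i)=\sup_{y\in X_i}w_i^\top(x_i-y),$$

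with $p_i=+\infty$ if $x_i\notin X_i$. The merit function is

$$\Phi(z)=\sum_{i=1}^l p_i(x_i,w_i)+\frac{\|r(z)\|^2}{2\mu}. \tag{4}$$

For the LCP, $p_i=x_iw_i$ if $x_i,w_i\ge0$, and $p_i=+\infty$ otherwise.

The gap $p_i$ is nonnegative and sublinear in $w_i$. By its definition,

$$(x_i-x_i')^\top(w_i-w_i')\le p_i(x_i,w_i)+p_i(x_i',w_i'). \tag{5}$$

Moreover, if $x\in X$ and $y=P_X(x-w)$, then $\|x-y\|^2\le w^\top(x-y)$. Hence

$$\|x-P_X(x-w)\|^2\le\sum_{i=1}^lp_i(x_i,w_i). \tag{6}$$

Hypothesis (3) enters the analysis only through the following lemma.

**Lemma 1** *Let $z,z'\in\mathbb R^{2n}$ satisfy $\Delta x_i^\top\Delta w_i\le b_i$, with $b_i\ge0$, for all $i$. Put $b=\sum_ib_i+\|\Delta r\|^2/(2\mu)$. Then*

$$\Delta x^\top\Delta w\ge-\chi b,\qquad \mu\|\Delta x\|^2\le2\chi b. \tag{7}$$

*Proof* Let $t_i=\Delta x_i^\top(M\Delta x)_i$. Since $M\Delta x=\Delta w-\mu\Delta x-\Delta r$,

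$$t_i\le\Delta x_i^\top\Delta w_i-\frac\mu2\|\Delta x_i\|^2+\frac{\|\Delta r_i\|^2}{2\mu}.$$

Thus $\sum_i(t_i)_+\le b$, and (3) gives $\sum_it_i\ge-(\chi-1)b$. Adding the displayed inequalities, we obtain

$$\frac\mu2\|\Delta x\|^2\le\Delta x^\top\Delta w+\frac{\|\Delta r\|^2}{2\mu}+(\chi-1)b\le\chi b.$$

Both assertions follow. □

We now associate an auxiliary function with a point $\bar z=(\bar x,\bar w)$ for which $\bar\Phi=\Phi(\bar z)$ is finite. Let $\bar r=r(\bar z)$ and $\bar v_i=\sqrt{p_i(\bar x_i,\bar w_i)}$. The function

$$g_i(x_i)=p_i(x_i,\bar w_i)=\bar v_i^2+\bar w_i^\top(x_i-\bar x_i)$$

is affine and nonnegative on $X_i$.

We work with points $\zeta=(x,w,s)$, where $x\in X$, $s\in\mathbb R^l_+$, and $s_i=0$ whenever $\bar v_i=0$. For such points define

$$\pi_i(\zeta)=p_i(x_i,w_i-s_i\bar w_i),\qquad v_i(\zeta)=\sqrt{s_ig_i(x_i)},$$

$$\pi(\zeta)=\sum_i\pi_i(\zeta),\qquad V(\zeta)=\Big(v(\zeta),\frac{r(z)}{\sqrt{2\mu}}\Big).$$

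Let $\bar\zeta=(\bar x,\bar w,\bar s)$, with $\bar s_i=1$ whenever $\bar v_i>0$, and let $\bar V=V(\bar\zeta)$. Then $\pi(\bar\zeta)=0$, $v(\bar\zeta)=\bar v$ and $\|\bar V\|^2=\bar\Phi$. The auxiliary function is

$$f(\zeta)=\pi(\zeta)+\|V(\zeta)\|^2-\bar V^\top V(\zeta), \tag{8}$$

with the value $+\infty$ at all other points. Note that $f(\bar\zeta)=0$.

For the LCP, minimizing (8) with respect to $s$ gives

$$\sum_{i=1}^n\Big(\sqrt{x_iw_i}-\tfrac12\sqrt{\bar x_i\bar w_i}\Big)^2+\frac{\|r(z)-\bar r/2\|^2}{2\mu}-\frac{\bar\Phi}4,\qquad x,w\ge0.$$

Up to a constant, this is a sum–of–squares merit function for the interior–point system $x_iw_i=\bar x_i\bar w_i/4$, $r(z)=\bar r/2$.

**Lemma 2** *Let $f(\zeta)$ and $f(\zeta')$ be finite. Then:*

1. $2f(\zeta)\ge\Phi(z)-\bar\Phi+\pi(\zeta)+\|V(\zeta)-\bar V\|^2$.
2. *The inequalities* (7) *hold with $b=\pi(\zeta)+\pi(\zeta')+\|V(\zeta)-V(\zeta')\|^2$.*

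*Moreover $f=f_0+h$, where*

$$f_0(z)=x^\top w+\frac{\|r(z)\|^2-\bar r^\top r(z)}{2\mu}$$

*and $h(\zeta)=\sum_ih_i(x_i,w_i,s_i)$ with closed proper convex functions $h_i$.*

*Proof* Sublinearity gives $p_i(x_i,w_i)\le\pi_i+v_i^2$, so $\Phi(z)\le\pi+\|V\|^2$. Item 1 now follows from the identity

$$2f=(\pi+\|V\|^2-\bar\Phi)+\pi+\|V-\bar V\|^2.$$

For item 2, write $w_i=u_i+s_i\bar w_i$. By (5) and the arithmetic–geometric mean inequality,

$$\Delta x_i^\top\Delta w_i=\Delta x_i^\top\Delta u_i+\Delta s_i\,\Delta g_i\le\pi_i(\zeta)+\pi_i(\zeta')+(\Delta v_i)^2,$$

and Lemma 1 applies.

Finally, let $\sigma_i$ be the support function of $X_i$. Since $p_i(x_i,u)=u^\top x_i+\sigma_i(-u)$ for $x_i\in X_i$, the decomposition holds with

$$h_i=\sigma_i(s_i\bar w_i-w_i)+s_i\sigma_i(-\bar w_i)-\bar v_i\sqrt{s_ig_i(x_i)} \tag{9}$$

on the closed convex set of admissible $(x_i,w_i,s_i)$. This function is closed and convex, because the geometric mean of two nonnegative affine functions is continuous and concave. □

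The next lemma provides the comparison point for the analysis. For the LCP it is a special case of a theorem of Kojima, Mizuno and Noma [11].

**Lemma 3** *For every $\theta\in\,]0,1[$ there exists $\zeta'$ with $\pi(\zeta')=0$ and $V(\zeta')=(1-\theta)\bar V$.*

*Proof* Let $c_i=(1-\theta)^2\bar v_i^2$. If $c_i=0$, let $\psi_i$ be the indicator function of $X_i$. Otherwise let $\psi_i=-c_i\ln g_i$ on $\{x_i\in X_i:g_i(x_i)>0\}$, and $\psi_i=+\infty$ elsewhere. Each $\psi_i$ is closed, proper and convex.

For $y\in\mathbb R^n$ put $x_i=\operatorname{prox}_{\psi_i}(y_i)$ and $w=x-y$. Then $-w_i\in\partial\psi_i(x_i)$, so any two such points satisfy $\Delta x_i^\top\Delta w_i\le0$. Lemma 1 gives $\|\Delta x\|\le\sqrt\chi\,\|\Delta r\|/\mu$. Since

$$\Delta y=\Delta x-(M+\mu I)\Delta x-\Delta r,$$

the norm $\|\Delta y\|$ is bounded by a constant times $\|\Delta r\|$. Therefore the continuous map $y\mapsto r(x,w)$ is injective and has closed range. By invariance of domain the range is also open, so the map is onto.

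Choose $y$ with $r(x,w)=(1-\theta)\bar r$. Set $s_i=c_i/g_i(x_i)$ if $c_i>0$, and $s_i=0$ otherwise. Then $v_i=(1-\theta)\bar v_i$. The inclusion $-w_i\in\partial\psi_i(x_i)$ says that $s_i\bar w_i-w_i$ is normal to $X_i$ at $x_i$, that is, $\pi_i=0$. □

One cycle of the accelerated target–following (ATF) algorithm is as follows.

**Algorithm ATF**

**Step 0:** *Initial setup*: Take $\bar z$ with $\Phi(\bar z)<\infty$ and an integer $N$ with $1\le N\le1+1/\mu$. Form $f_0$ and $h$, and set $z^{-1}=z^0=\bar z$ and $\zeta^0=\bar\zeta$. Perform Steps 1 and 2 for $k=1,\dots,N$.

**Step 1:** *Extrapolation*: Set $y^k=z^{k-1}+(1-\mu)(z^{k-1}-z^{k-2})$.

**Step 2:** *Proximal–gradient step*: Compute a minimizer $\zeta^k=(z^k,s^k)$ of

$$\nabla f_0(y^k)^\top z+\frac7{2\mu}\|z-y^k\|^2+h(\zeta). \tag{10}$$

**Step 3:** *New point*: Return a point $z^+\in\{z^1,\dots,z^N\}$ with the least value of $\Phi$.

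**Remarks**

1. Problem (10) separates into blocks and has a minimizer. Indeed, (9) gives $h_i\ge s_i\bar v_i^2/2-g_i(x_i)/2-w_i^\top\bar x_i$, so the objective is coercive.

2. We have $\nabla f_0(z)=(w-(M+\mu I)^\top\eta,\ x+\eta)$, where $\eta=(r(z)-\bar r/2)/\mu$. Since $r$ is affine, each step needs one product with $M$ and one with $M^\top$.

3. For the LCP, each block of (10) amounts to minimizing $\frac12(x-a)^2+\frac12(w-b)^2-c\sqrt{xw}$ over $x,w\ge0$, with $c\ge0$. If $c=0$ the solution is $(a_+,b_+)$. Otherwise it is either $(0,0)$ or $(a+c\tau/2,\ b+c/(2\tau))$, where $\tau>0$ solves
$$c\tau^4+2a\tau^3-2b\tau-c=0.$$
Counting the solution of a quartic as $O(1)$ operations, a step costs $O(n)$ operations besides the two products. Free variables, for which $X_i=\mathbb R$ and $w_i=0$, are handled at the same cost.

4. For general sets we assume that $p_i$ can be evaluated and that the blocks of (10) are solved exactly. These convex problems involve a single set $X_i$ and require no access to $M$.

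## 3 Global convergence

**Theorem 1** *Let $M\in P_*(\kappa)$, $\|M\|\le1$, $\mu\in\,]0,1]$ and $1\le N\le1+1/\mu$. Then one cycle of Algorithm ATF gives*

$$\Phi(z^+)\le\Big(1-\min\Big\{\frac1{144\chi^2},\ \frac{N^2\mu^2}{12000\,\chi}\Big\}\Big)\Phi(\bar z).$$

*Proof* Write $B(z)=x^\top w$, $\beta=1-\mu$ and $d^k=z^k-z^{k-1}$, so that $d^0=0$. The linear part of $r$ has norm at most $\sqrt5$. Hence $-I\preceq\nabla^2f_0\preceq(6/\mu)I$, and the constant matrix $S=(7/\mu)I-\nabla^2f_0$ satisfies

$$\frac1\mu I\preceq S\preceq\frac8\mu I. \tag{11}$$

Let $\langle a,a'\rangle=a^\top Sa'$ and $|a|^2=\langle a,a\rangle$. As $f_0$ is quadratic,

$$\nabla f_0(y^k)+\frac7\mu(z^k-y^k)=\nabla f_0(z^k)+S(d^k-\beta d^{k-1})$$

and

$$f_0(z)\ge f_0(z^k)+\nabla f_0(z^k)^\top(z-z^k)+B(z-z^k).$$

Combining these relations with the optimality condition for (10), we obtain, for every $\zeta$,

$$f(\zeta^k)-f(\zeta)+B(z-z^k)\le\langle d^k-\beta d^{k-1},\,z-z^k\rangle. \tag{12}$$

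We first take $\zeta=\zeta^{k-1}$. By (11), $B(d^k)\ge-\frac12\|d^k\|^2\ge-\frac\mu2|d^k|^2$. Therefore

$$f(\zeta^k)-f(\zeta^{k-1})\le\Big(\frac\mu2-1+\frac\beta2\Big)|d^k|^2+\frac\beta2|d^{k-1}|^2\le-\frac12|d^k|^2+\frac12|d^{k-1}|^2.$$

It follows that $2f(\zeta^k)+|d^k|^2\le0$ for all $k$. Let $D=\bar\Phi-\Phi(z^+)$. By item 1 of Lemma 2, for $k=1,\dots,N$,

$$\pi(\zeta^k)+\|V(\zeta^k)-\bar V\|^2+|d^k|^2\le D,\qquad f(\zeta^k)\ge-\frac D2. \tag{13}$$

In particular $D\ge0$. Put $\theta=1/(12\chi)$. If $D\ge\theta^2\bar\Phi$ the assertion holds, so we suppose that

$$D<\theta^2\bar\Phi. \tag{14}$$

Let $\zeta'$ be the point given by Lemma 3, and put $a^k=z'-z^k$. We have $f(\zeta')=-\theta(1-\theta)\bar\Phi$. By item 2 of Lemma 2, (13) and (14),

$$B(a^k)\ge-\chi\big(\pi(\zeta^k)+2\|V(\zeta^k)-\bar V\|^2+2\theta^2\bar\Phi\big)\ge-4\chi\theta^2\bar\Phi.$$

Thus the lack of convexity is of second order in $\theta$, whereas the decrease of $f$ at $\zeta'$ is of first order. Taking $\zeta=\zeta'$ in (12), we get

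$$\langle d^k-\beta d^{k-1},a^k\rangle\ge\theta\bar\Phi\Big(1-\frac{3\theta}2-4\chi\theta\Big)\ge\frac{\theta\bar\Phi}2,\qquad k=1,\dots,N. \tag{15}$$

Let $\rho=|a^0|$. By (13), $|d^k|\le\sqrt D$ and $|a^k|\le\rho+N\sqrt D$. We add the inequalities (15) and use $a^{k+1}=a^k-d^{k+1}$ and $\mu(N-1)\le1$. This gives

$$\frac{N\theta\bar\Phi}2\le\langle d^N,a^N\rangle+\sum_{k=1}^{N-1}\Big(\mu\langle d^k,a^k\rangle+\beta\langle d^k,d^{k+1}\rangle\Big)\le2\rho\sqrt D+3ND.$$

Since $3D\le\theta\bar\Phi/4$ by (14),

$$N\theta\bar\Phi\le8\rho\sqrt D. \tag{16}$$

It remains to estimate $\rho$. Item 2 of Lemma 2 applies to $\zeta'$ and $\bar\zeta$ with $b=\theta^2\bar\Phi$. For these two points,

$$\|\Delta x\|^2\le\frac{2\chi b}\mu,\qquad\|\Delta r\|^2\le2\mu b,\qquad\|\Delta w\|^2\le5\big(\|\Delta x\|^2+\|\Delta r\|^2\big).$$

Hence $\|a^0\|^2\le22\chi b/\mu$, and (11) gives $\rho^2\le176\chi\theta^2\bar\Phi/\mu^2$. By (16),

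$$D\ge\frac{N^2\mu^2\bar\Phi}{64\cdot176\,\chi}\ge\frac{N^2\mu^2\bar\Phi}{12000\,\chi}.\qquad\square$$

With $N=1$ no momentum is used, and Theorem 1 bounds the number of steps that halve $\Phi$ by $O(\chi/\mu^2+\chi^2)$. The choice $N=\lceil1/\mu\rceil$ gives $O(\chi^2/\mu)$ and does not require knowledge of $\kappa$. From now on we take

$$N=\Big\lceil\frac1{\mu\sqrt\chi}\Big\rceil, \tag{17}$$

which gives $O(\chi^{3/2}/\mu+\chi^2)$. By a *reduction by the factor $a>1$* we mean $\lceil12000\chi^2\ln a\rceil$ consecutive cycles with this value of $N$. By Theorem 1, it divides $\Phi$ by at least $a$.

Problem (2) is solved by the following two–phase procedure. Phase 1 decreases the regularization. Phase 2 increases it again around the successive iterates, in order to convert a small gap into a small residual without losing a factor $\ln(R/\varepsilon)$. The latter device is the recursive regularization of Allen-Zhu [1].

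**Initial setup:** Given $x^0\in\mathbb R^n$ and $0<\varepsilon\le R$, let $j_0$ and $J$ be the least integers with $2^{j_0}\ge\sqrt\chi$ and $2^J\ge12\sqrt\chi R/\varepsilon$. Put $\nu=2^{-J}$, and start from

$$x=P_X(x^0-F(x^0)),\qquad w=x-x^0+F(x^0).$$

**Phase 1:** For $j=j_0,\dots,J$, set $\mu=2^{-j}$ and $\tilde F(x)=F(x)+\mu(x-x^0)$, and apply a reduction by the factor $72\chi$ to the current point. Call the last point $z^{(0)}$ and the last map $F_0$.

**Phase 2:** For $j=1,\dots,J$, set $\mu=2^j\nu$ and

$$\tilde F(x)=F_j(x)=F_{j-1}(x)+2^{j-1}\nu\,(x-x^{(j-1)}).$$

Obtain $z^{(j)}$ from $z^{(j-1)}$ by a reduction by the factor $8$. At the end return $x^{(J)}$.

**Theorem 2** *Let $M\in P_*(\kappa)$ with $\kappa$ given, $\|M\|\le1$ and $0<\varepsilon\le R$. The two–phase procedure performs*

$$O\big(\chi^2\ln(2\chi)\,R/\varepsilon\big)$$

*products with $M$ and $M^\top$ and exact solutions of* (10). *If* (2) *has a solution $x^*$ with $\|x^*-x^0\|\le R$, then $x^{(J)}\in X$ satisfies $\operatorname{res}(x^{(J)})\le\varepsilon$.*

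*Proof* We have $2^J\le24\sqrt\chi R/\varepsilon$. In Phase 1, $\mu\sqrt\chi\le1$, so the values (17) for the different stages add up to at most $96R/\varepsilon$. Each of these stages has $O(\chi^2\ln(2\chi))$ cycles. In Phase 2 the values (17) add up to at most $J+24R/\varepsilon=O(\ln(2\chi)+R/\varepsilon)$, and each stage has $O(\chi^2)$ cycles. This proves the bound on the work.

We claim that every stage of Phase 1 starts with $\Phi\le72\chi\mu R^2$, and hence ends with

$$\Phi\le\mu R^2. \tag{18}$$

At the initial point all gaps vanish and $r=((1-\mu)I-M)(x-x^0)$. Since $x^*=P_X(x^*-F(x^*))$, we have $\|x-x^*\|\le2R$, and so $\|r\|\le6R$. As $\mu^{-2}\le4\chi$ in the first stage, $\Phi\le18R^2/\mu\le72\chi\mu R^2$.

Suppose that a stage ends at a point $z$ satisfying (18). The point $(x^*,F(x^*))$ has zero gaps, and its value of $r$ is $-\mu(x^*-x^0)$. By (5), Lemma 1 applies to these two points with $b\le2\Phi(z)+\mu R^2\le3\mu R^2$. Therefore $\|x-x^*\|^2\le6\chi R^2$ and

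$$\|x-x^0\|\le4\sqrt\chi R. \tag{19}$$

Halving $\mu$ adds $\mu(x-x^0)/2$ to $r$. So the next stage starts with a merit value of at most

$$4\Phi(z)+\frac\mu2\|x-x^0\|^2\le24\chi\frac\mu2R^2.$$

This proves the claim.

Let $\Phi_j$ be the merit function associated with $F_j$. Passing from $F_{j-1}$ to $F_j$ doubles $\mu$ and leaves $r(z^{(j-1)})$ unchanged. By induction,

$$\Phi_j(z^{(j-1)})\le8^{1-j}\nu R^2,\qquad\Phi_j(z^{(j)})\le8^{-j}\nu R^2.$$

By (5), Lemma 1 applies to $z^{(j-1)}$ and $z^{(j)}$ with $b\le18\cdot8^{-j}\nu R^2$ and $\mu=2^j\nu$. It gives $\|x^{(j)}-x^{(j-1)}\|\le6\sqrt\chi R\,4^{-j}$, whence $\|x^{(J)}-x^{(j)}\|\le2\sqrt\chi R\,4^{-j}$. Together with (19), this yields

$$\|F_J(x^{(J)})-F(x^{(J)})\|\le\nu\|x^{(J)}-x^0\|+\sum_{j=0}^{J-1}2^j\nu\|x^{(J)}-x^{(j)}\|\le10\nu\sqrt\chi R.$$

In the last stage $\mu=1$ and $\Phi_J(z^{(J)})\le\nu^4R^2$. By (6) and the nonexpansiveness of $P_X$,

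$$\operatorname{res}(x^{(J)})\le\Big(\sum_ip_i\Big)^{1/2}+\|r\|+10\nu\sqrt\chi R\le\sqrt3\,\nu^2R+10\nu\sqrt\chi R\le\varepsilon.\qquad\square$$

A final residual larger than $\varepsilon$ thus proves that no solution lies within distance $R$ of $x^0$. If the distance to the solution set $X^*$ is unknown, one may try $R=\varepsilon,2\varepsilon,4\varepsilon,\dots$, which changes the total work only by a constant factor.

Suppose now that $X$ is polyhedral and $X^*\ne\emptyset$. By Robinson's theorem [17], there are $H\ge1$ and $\varepsilon_0>0$ such that

$$\operatorname{dist}(x,X^*)\le H\operatorname{res}(x)\quad\text{whenever }\operatorname{res}(x)\le\varepsilon_0. \tag{20}$$

So the following corollary gives linear convergence on every solvable sufficient LCP.

**Corollary 1** *Let $M$ and $\kappa$ be as in Theorem 2, let* (20) *hold, and let $\operatorname{res}(x^0)\le\varepsilon_0$. For $\varepsilon\le\varepsilon_0/2$, a point with residual at most $\varepsilon$ can be found with $O(\chi^2\ln(2\chi)\,H\ln(\varepsilon_0/\varepsilon))$ products and solutions of* (10)*, without knowledge of $H$.*

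*Proof* At a point with residual $\delta\le\varepsilon_0$, restart the procedure with tolerance $\delta/2$ and $R=\delta,2\delta,\dots$ By (20) it succeeds with some $R\le2H\delta$. Hence each halving of the residual costs $O(\chi^2\ln(2\chi)H)$ steps. □

## 4 Lower bounds

In this section the blocks are scalar and the problem is the LCP (1).

Consider a deterministic algorithm that knows $n$, $q$, $R$ and $\kappa$, and learns about $M$ only through queries. In a query it submits a vector $u$ and receives $Mu$ and $M^\top u$. Its other computations are unrestricted. We use the resisting–oracle technique of [16], with additional complementarity conditions that produce the factor $\sqrt\chi$.

**Theorem 3** *For every $\kappa\ge0$ and every integer $k\ge1$ there is a dimension $n$ with the following property. For each $R>0$ and each deterministic algorithm making $k$ queries, there is an LCP of order $n$ with $M\in P_*(\kappa)$, $\|M\|\le1$ and a solution of norm at most $R$, on which the output $\hat x$ satisfies*

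$$\operatorname{res}(\hat x)\ge\frac R{2000}\min\Big\{1,\frac{\sqrt\chi}k\Big\}.$$

*Proof* We begin with two reductions. If $\Gamma M$ is positive semi–definite for a diagonal matrix $\Gamma$ with entries in $[1,\chi]$, then (3) holds, because $\Gamma_{ii}t\le t+4\kappa t_+$ for all real $t$.

We may also use free variables. Splitting each of them into two nonnegative variables replaces $(M,q)$ by $(E^\top ME,E^\top q)$, where the columns of $E$ are signed coordinate vectors and $\|E\|^2\le2$. This preserves the existence of $\Gamma$ and of a solution with a given norm. A query $u$ to the new problem is answered by the query $Eu$ to the old one. The new residual at $x$ is at least the old residual at $Ex$. Finally, dividing $(M,q)$ by $L\ge1$ divides the residual by at most $L$, and multiplying $q$ by a positive number rescales solutions and residuals.

Assume first that $\chi\ge2$, and put

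$$\gamma=\sqrt{\chi/2},\quad T=\max\{2k+4,\lceil\gamma\rceil\},\quad m=2T^2,\quad\alpha=\sqrt{\gamma/T},\quad c=\frac{\alpha^2}{4\sqrt T}.$$

Note that $\alpha\le1$. Let $b_1,\dots,b_T\in\mathbb R^m$ be orthonormal, and put $A=I-\sum_{j<T}b_{j+1}b_j^\top$. Let $u_1,\dots,u_T\in\mathbb R^m$ be unit vectors with

$$e^\top(u_j)_+\ge\sqrt m/4. \tag{21}$$

Such a vector can be chosen orthogonal to any $k+1$ given vectors. Indeed, intersect $[-1,1]^m$ with the orthogonal complement of these vectors and of $e$. A vertex of this polytope has at least $m/2$ entries equal to $\pm1$, and its normalization satisfies (21).

For $j=1,\dots,T$, the problem has free variables $y_j,t_j\in\mathbb R^m$ and nonnegative variables $v_j\in\mathbb R^m$, $\lambda_j\in\mathbb R$. The corresponding components of $F$ are

$$\begin{aligned}
F^y_1&=y_1-u_1/\sqrt T,\qquad F^y_j=y_j-u_ju_{j-1}^\top y_{j-1}\quad(j\ge2),\\
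F^v_j&=v_j-\alpha y_j,\\
F^\lambda_j&=\lambda_j/T+\alpha\,e^\top v_j/\sqrt m-c,\\
F^t_j&=At_j-\lambda_jb_1/\sqrt T.
\end{aligned}$$

The matrix of this map has norm at most $3$. By (21), the point

$$y_j=u_j/\sqrt T,\qquad v_j=\alpha(y_j)_+,\qquad\lambda_j=0,\qquad t_j=0$$

is a solution, and its norm is at most $\sqrt2$.

To verify (3), give the rows of $t_j$ and $\lambda_j$ the weight $1$, those of $v_j$ the weight $\gamma$, and those of $y_j$ the weight $\gamma^2(2-j/T)$. All weights lie in $[1,\chi]$. We estimate the weighted quadratic form row by row.

* Since $t^\top At\ge(b_1^\top t)^2/2$, the rows of $t_j$ contribute at least $-\lambda_j^2/(2T)$.
* Adding the row of $\lambda_j$ gives at least $\lambda_j^2/(2T)-\alpha|\lambda_j|\|v_j\|\ge-\gamma\|v_j\|^2/2$.
* Adding the rows of $v_j$ gives at least $\gamma\|v_j\|^2/2-\gamma\alpha\|v_j\|\|y_j\|\ge-\gamma^2\|y_j\|^2/(2T)$.

With $y_0=0$, the remaining rows contribute at least

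$$\frac{\gamma^2}2\sum_{j=1}^T\Big(2-\frac jT\Big)\big(\|y_j\|^2-\|y_{j-1}\|^2\big)\ge\frac{\gamma^2}{2T}\sum_{j=1}^T\|y_j\|^2.$$

Hence the weighted form is nonnegative.

We fix $u_1$ and $b_1$ in advance, which determines $q$. We regard the output as query number $k+1$. After query $j\le k$ is submitted we choose $u_{j+1}$ and $b_{j+1}$, and after the output is announced we choose the remaining vectors. Each $u_j$ is taken orthogonal to the $y_j$ components of all queries submitted before its choice. Each $b_j$ is taken orthogonal to all their $t$ components and to the preceding vectors $b_i$. The value of $m$ permits these choices. The answers to query $j$ do not depend on vectors of index larger than $j+1$, so they are consistent with the final matrix.

Consider the output and an index $j\ge k+3$. Let $\rho_j$ be the norm of the part of the natural residual that belongs to $(y_j,v_j,\lambda_j,t_j)$. Here $F^y_j=y_j$, so $\|y_j\|\le\rho_j$. Since $\min\{v_j,F^v_j\}=v_j-\alpha(y_j)_+$, we get $\|v_j\|\le2\rho_j$. Next,

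$$(b_1+\dots+b_{k+2})^\top At_j=b_{k+2}^\top t_j=0, \tag{22}$$

so that $|\lambda_j|/T\le\|F^t_j\|\le\rho_j$. Finally, $F^\lambda_j\ge-\rho_j$. These four inequalities imply $c\le4\rho_j$.

There are at least $T/2$ such indices. Hence the residual is at least

$$\frac c4\sqrt{\frac T2}=\frac{\gamma}{16\sqrt2\,T}.$$

We split the free variables, divide the data by $6$, and multiply $q$ by $R/\sqrt2$. The residual is then at least $R\gamma/(192T)$. As $T\le\max\{6k,2\gamma\}$, the assertion follows.

If $\chi<2$, take $T=k+2$, $m=2T^2$ and the monotone equation $At=b_1/\sqrt T$. Its solution has norm one, and $\|A\|\le2$. With the same choice of the vectors $b_j$, (22) shows that the residual of the output is at least $1/T$. After splitting and scaling it is at least $R/(12k)$, which suffices. □

Projection, extragradient and anchored methods do not use $M^\top$. While no bound is active, their iterates after $k$ evaluations of $F$ lie in

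$$\mathcal K_k=x^0+\operatorname{span}\{F(x^0),MF(x^0),\dots,M^{k-1}F(x^0)\}.$$

The last result shows that Theorem 2 cannot be matched within these spaces, whatever the stepsizes. Its proof uses a Markov inequality of the type studied by Szegő [18].

**Theorem 4** *For every $a\ge1$ there are $\kappa\ge0$ and $c>0$ with the following property. For each $k\ge1$ there exist an LCP with a P–matrix $M\in P_*(\kappa)$, $\|M\|\le1$, and a point $x^0$ at distance one from its solution, such that*

$$\operatorname{res}(x)\ge c\,(k+1)^{-1/a}\qquad\text{for all }x\in\mathcal K_k.$$

*Proof* Let $C$ be the cyclic shift of odd order $m$, and let $W=(\delta I+C)/(1+\delta)$ with $\delta>0$. The proper principal minors of $\delta I+C$ are powers of $\delta$, and its determinant is $\delta^m+1$. So $W$ is a P–matrix, and $W\in P_*(\kappa)$ for some $\kappa$ [10]. Every direct sum of positive multiples of $W$ is a P–matrix that satisfies (3) with the same $\kappa$.

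The matrix $W$ is normal, has norm one, and has $1$ as an eigenvalue. We choose $m$ large and $\delta$ small, so that its eigenvalues $\omega_1,\dots,\omega_m$ have modulus at least $1/2$ and cyclically consecutive arguments differ by at most $\pi/a$.

Let $Q$ be a real polynomial of degree at most $k+1$ with $Q(0)=0$ and $Q'(0)=1$. Let $K$ be the maximum of $|Q|$ on the segments $[0,\omega_j]$. Bernstein's inequality for the segment $[0,1]$ gives $|Q(\lambda)|\le5^{k+1}K$ for $|\lambda|\le1/2$.

The segments cut this disc into sectors. A power map sends each sector onto a half–disc, and shows that the harmonic measure of its circular arc at $\lambda$ is at most $2(2|\lambda|)^a$. By the two–constants theorem, $|Q|\le25K$ on the circle $|\lambda|=\frac12(k+1)^{-1/a}$. Cauchy's estimate now gives

$$K\ge\frac1{50}(k+1)^{-1/a}.$$

Let $e_1$ be the first coordinate vector. Since $W$ is circulant, $\|Q(tW)e_1\|^2=\frac1m\sum_j|Q(t\omega_j)|^2$. Hence the maximum of $\|Q(tW)e_1\|$ over $t\in[0,1]$ is at least $K/\sqrt m$. By compactness there are finitely many numbers $t_i\in\,]0,1]$ on which at least half of this maximum is attained, for every polynomial of degree at most $k+1$. The minimax theorem then provides weights $\tau_i\ge0$ with sum one such that, for every $Q$ as above,

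$$\sum_i\tau_i\|Q(t_iW)e_1\|^2\ge c^2(k+1)^{-2/a},\qquad c=\frac1{100\sqrt m}. \tag{23}$$

Take $M=\bigoplus_it_iW$, $x^*=Le$, $q=-Mx^*$ and $x^0=x^*+\bigoplus_i\sqrt{\tau_i}\,e_1$, with $L>0$ to be chosen. For $x\in\mathcal K_k$ we have $F(x)=Q(M)(x^0-x^*)$ for one of the polynomials above. Thus (23) gives $\|F(x)\|\ge c(k+1)^{-1/a}$.

For a P–matrix, $\|x-x^*\|\le H\operatorname{res}(x)$ for all $x$, where $H$ depends only on $M$ [15]. Choose any $L\ge2H+1$. If $\operatorname{res}(x)\le1$, then $x\ge F(x)$, and so $\operatorname{res}(x)=\|F(x)\|$. If $\operatorname{res}(x)>1$, there is nothing to prove. □

## 5 Conclusions

For each fixed $\kappa$, the deterministic matrix–vector complexity of $P_*(\kappa)$ linear complementarity problems with $\|M\|\le1$, taken over all dimensions, is $\Theta(R/\varepsilon)$ as $\varepsilon/R\to0$. This order is attained by gradient steps with momentum on merit functions built from interior–point targets. The loss of monotonicity costs a factor polynomial in $1+\kappa$, and such a factor cannot be avoided by deterministic algorithms.

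We have not determined the exponent of $1+\kappa$, which lies between $1/2$ and $2$. The results do not cover nonlinear maps, inexact solution of (10), or matrices that are not sufficient, such as the $P_0$ knapsack matrices tested in [2]. The constants have not been optimized and no computational experiments were made, so the practical behavior of the algorithm remains to be investigated.
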